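# Minimum Cost Regularization of Port-Hamiltonian Descriptor Systems by Passive Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regularization of linear time-invariant port-Hamiltonian descriptor systems by passive proportional and derivative output feedback when each nonzero entry of the gain matrices has a cost. An infinite cost forbids the entry. For arbitrary costs, the attainable dynamical orders form an arithmetic progression with difference one or two. We also characterize, up to an additive constant, the functions that occur as least cost versus order.

For rational data, a cheapest feedback of every order is computed in deterministic polynomial time in two cases: when a two-way proportional link costs at least as much as a local proportional loop at either end, and when all costs are zero or infinite. The problem becomes NP-hard if either the port-Hamiltonian structure of the plant or the passivity of the feedback is dropped. If asymptotic stability is also required, and a local proportional loop is the cheapest use of each output, then the optimum for $n$ states can be approximated within the factor $3+\ln n$, while the factor $(1-\varepsilon)\ln n$ is NP-hard.

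## 1 Introduction

Port-Hamiltonian descriptor systems describe physical networks in which energy storage and dissipation are combined with algebraic constraints, see [BMXZ18, MU23]. Models that are assembled automatically from components may be singular or of index greater than one. Output feedback can remove these defects, and its derivative part also determines the dynamical order of the closed-loop system. In a large network, however, every nonzero feedback entry is a device or a communication channel, and most entries are not available at all. One therefore needs to know which entries to use.

For general descriptor systems, regularization by unrestricted output feedback is treated in [BMN94, CCH98], and the existence of decentralized regularizing feedback in [WS99]. The selection of inputs, outputs and feedback links is studied in [CABP14, PPKAI17, TS20] for structural models, which are described by patterns of free parameters. For port-Hamiltonian systems, Chu and Mehrmann [CM25] characterize when structure preserving regularization is possible. Under complete observability they also determine the attainable orders, and they find a parity obstruction for derivative feedback. Stabilization is treated in [CM24, SZ25]. These three papers place no restriction or cost on the entries of the gains.

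Here we study the design problem with such restrictions and costs. We use passive feedback, which is the class that preserves the structure of every port-Hamiltonian plant. The plant is a given numerical one. It need not be regular or completely observable, and its port-Hamiltonian representation need not be known. The main results are the following.

- For every sparsity pattern, the attainable orders form a progression with difference one or two. Thus the parity phenomenon of [CM25] is the only kind of gap that can occur. We also determine all possible trade-offs between cost and order, up to an additive constant (Theorem 5).
- Under either of two conditions on the costs, (C1) or (C2) below, globally optimal feedbacks of all orders are computed in polynomial time (Theorem 7). This covers decentralized feedback with arbitrary costs, and the existence question for arbitrary sparsity patterns. The problem is NP-hard without the structure of the plant or the passivity of the feedback (Theorem 10).
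- With asymptotic stability as a further requirement, and under a cost condition (C3), the best approximation factor in polynomial time is $(1+o(1))\ln n$ unless P = NP (Theorem 9).

The key step is to show that the cost of regularization, as a function of the set of differentiated outputs, satisfies the exchange law of a valuated delta-matroid. Delta-matroids of skew-symmetric matrices are due to Bouchet [B88], their valuations to Dress and Wenzel [DW91, W93], and optimization for a fixed cardinality by steps of two to Murota [M96]. The use of one extra element to absorb parity appears in [KW24]. Brändén [B07] obtains unweighted exchange laws from the half-plane property of polynomials. Matroid methods have long been used to analyze the solvability and order of a given passive network, see [Mi74, R89, M00]. Our contribution is the reduction of feedback design to this setting, together with its consequences. The algorithms of [IK22] and [GIM03, GI05] serve as subroutines.

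Section 2 contains the problem statement and the tools. Section 3 gives the results, and Section 4 concludes. Three lemmas are proved in the appendix.

## 2 Preliminaries and Problem Statement

Consider the system
$$
E\dot x=Ax+Bu,\qquad y=Cx, \tag{1}
$$
with $E,A\in\mathbb R^{n,n}$ and $B,C^T\in\mathbb R^{n,m}$. It is *port-Hamiltonian* if there are $J=-J^T$, $R$ and $Q$ in $\mathbb R^{n,n}$ with
$$
A=(J-R)Q,\quad C=B^TQ,\quad Q^TE=E^TQ\ge0,\quad Q^TRQ=Q^TR^TQ\ge 0. \tag{2}
$$
This is the class considered in [CM25]. The matrices $E$ and $Q$ may be singular, and $B$ and $C$ may have any rank. The elements of $\mathcal P=\{1,\dots,m\}$ are called *ports*. For $X\subseteq\mathcal P$, let $I_X$ be the diagonal matrix with ones in the positions $X$ and zeros elsewhere.

We write $\mathcal S_\infty(\cdot)$ and $\mathcal T_\infty(\cdot)$ for basis matrices of the right and left nullspace, and we put
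$$
\mathcal S=\mathcal S_\infty(E),\qquad \mathcal T=\mathcal T_\infty(E),\qquad r_e=\operatorname{rank}E.
$$
Empty square matrices count as nonsingular. The pencil $(E,A)$ is regular and of index at most one if and only if $\mathcal T^TA\mathcal S$ is nonsingular, or equivalently $\operatorname{rank}[E\ \ A\mathcal S]=n$, see [BMN94].

The feedback $u=Fy-K\dot y+v$ replaces $(E,A)$ by
$$
(E_K,A_F)=(E+BKC,\ A+BFC).
$$
We call $(F,K)$ *regularizing of order $r$* if this pencil is regular, has index at most one, and $\operatorname{rank}E_K=r$. We call $(F,K)$ *passive* if
$$
K=K^T\ge0,\qquad F+F^T\le 0 .
$$
Passive feedback preserves (2) with the same $Q$. Indeed, $Q^TE_K=Q^TE+C^TKC$, and the skew-symmetric and symmetric parts of $BFB^T$ are added to $J$ and $-R$. The plant $E=A=0$, $B=C=I$ shows that no other feedback preserves the structure of every plant.

Let costs $c_{ij},d_{ij}\in\{0,1,2,\dots\}\cup\{\infty\}$ be given for $i,j\in\mathcal P$, and set
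$$
\operatorname{cost}(F,K)=\sum_{F_{ij}\ne0}c_{ij}+\sum_{K_{ij}\neq0}d_{ij}.
$$
Let $\varphi(r)$ be the least cost of a passive regularizing feedback of order $r$, with $\min\emptyset=\infty$. The order $r$ is *attainable* if $\varphi(r)<\infty$. Define $\varphi_s(r)$ in the same way, with the additional requirement that all finite closed-loop eigenvalues have negative real part.

We address three problems for a port-Hamiltonian system (1).

a) *Order assignment.* Describe the attainable orders and the function $\varphi$.

b) *Minimum cost regularization.* For every attainable $r$, compute a feedback that attains $\varphi(r)$.

c) *Minimum cost regularization with stabilization.* Compute or approximate a feedback that attains $\varphi_s(r)$.

Our algorithms use one of the following conditions.

- **(C1)** $c_{ij}+c_{ji}\ge\max\{c_{ii},c_{jj}\}$ for all $i\ne j$.
- **(C2)** All costs are $0$ or $\infty$.
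- **(C3)** $c_{jj}\le\min\{c_{ij},d_{ij}\}$ for all $i,j$.

Condition (C1) does not restrict the $d_{ij}$. It holds whenever $F$ is required to be diagonal or zero. It also holds for unit costs on any pattern that contains the diagonal of $F$. Condition (C2) describes an arbitrary sparsity pattern. Statements on running time refer to rational $E,A,B,C$, with all numbers, including the costs, encoded in binary.

For a skew-symmetric $p\times p$ matrix $\Omega$ and $L=[l_1\ \cdots\ l_k]$, write
$$
\Omega\langle L\rangle=\begin{bmatrix}\Omega&L\\-L^T&0\end{bmatrix},\qquad \Omega\langle L_1,L_2\rangle=\Omega\langle[L_1\ L_2]\rangle .
$$
The Pfaffian satisfies $(\operatorname{Pf}\Omega)^2=\det\Omega$ and is zero for odd size. Up to a sign depending only on $p$ and $k$, the number $\operatorname{Pf}\Omega\langle L\rangle$ is the coefficient of $e_1\wedge\dots\wedge e_p$ in
$$
\exp\Big(\sum_{a<b}\Omega_{ab}\,e_a\wedge e_b\Big)\wedge l_1\wedge\dots\wedge l_k .
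$$
Hence it is multilinear and alternating in the columns of $L$.

If $\Xi$ is skew-symmetric and $H$ has columns $h_i$, then adding $H\Xi H^T$ to $\Omega$ multiplies the exponential by $\prod_{i<j}(1+\Xi_{ij}h_i\wedge h_j)$. Therefore
$$
\operatorname{Pf}\,(\Omega+H\Xi H^T)\langle L\rangle=\sum_Z\pm\Big(\prod_{\{i,j\}\in Z}\Xi_{ij}\Big)\operatorname{Pf}\Omega\langle L,H_Z\rangle. \tag{3}
$$
Here $Z$ runs over all *matchings*, that is, sets of disjoint pairs of indices, and $H_Z$ consists of the columns covered by $Z$.

We also use the following identity, see [W93] or [M00, Section 7.3]. If $\Phi$ is skew-symmetric, $\alpha,\beta$ are index sets of even size, and $i$ lies in their symmetric difference $\alpha\triangle\beta$, then the principal submatrices satisfy
$$
\operatorname{Pf}\Phi[\alpha]\operatorname{Pf}\Phi[\beta]=\sum_{j\in(\alpha\triangle\beta)\setminus\{i\}}\pm\operatorname{Pf}\Phi[\alpha\triangle\{i,j\}]\,\operatorname{Pf}\Phi[\beta\triangle\{i,j\}]. \tag{4}
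$$

**Lemma 1.** *Let $\Omega$ be real and skew-symmetric, and let $P=\mathcal S_\infty(\Omega)$.*

*(i) If $\Omega\langle L\rangle$ is nonsingular, then $P^TL$ has full row rank.*

*(ii) If $P^TL$ is square and nonsingular, then $\Omega\langle L\rangle$ is nonsingular.*

*(iii) If $\ker\Omega\cap\ker L^T=\{0\}$, then $\Omega\langle L'\rangle$ is nonsingular for some selection $L'$ of columns of $L$.*

*Proof.* A vector $x\in\ker\Omega\cap\ker L^T$ gives the null vector $(x,0)$ of $\Omega\langle L\rangle$. This proves (i). For (ii), let $\Omega x+L\lambda=0$ and $L^Tx=0$. Multiplication by $P^T$ gives $\lambda=0$. Hence $x=Pz$ with $L^TPz=0$, and so $x=0$. In (iii) the matrix $P^TL$ has full row rank, and (ii) applies to a column basis. ∎

## 3 Main Results

We first reduce the problem to a pair of matrices that can be computed without $Q$. The relevant solvability condition is that of [CM25, Theorem 1],
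$$
\operatorname{rank}\begin{bmatrix}E&A\mathcal S\\0&C\mathcal S\end{bmatrix}=n. \tag{5}
$$
If it holds, put
$$
W=C\mathcal S\,\big(\mathcal T^T(BC-A)\mathcal S\big)^{-1}\mathcal T^TB,\qquad \rho=\operatorname{rank}W .
$$
Choose $G\in\mathbb R^{\rho,m}$ such that the columns of $G^T$ are a basis of the range of $W$. Define $W_1$ and $M$ by
$$
W=G^TW_1G,\qquad M=W_1^{-1}-GG^T .
$$
For $F\in\mathbb R^{m,m}$ and $V\in\mathbb R^{m,k}$, set
$$
N(F,V)=\begin{bmatrix}M-GFG^T&GV\\-(GV)^T&0\end{bmatrix}.
$$

**Lemma 2.** *Let (1) be port-Hamiltonian. If (5) fails, then no passive feedback is regularizing. If (5) holds, then the matrices above are well defined and have the following properties.*

*(i) $M+M^T\ge0$, with $M+M^T=0$ if and only if $W+W^T=2W^TW$. Moreover, $\dim\ker M=n-\operatorname{rank}[E\ \ A\mathcal S]$.*

*(ii) If $(F,K)$ is passive and regularizing of order $r$, then $k=r-r_e\ge0$, and $N(F,V)$ is nonsingular for some $V\in\mathbb R^{m,k}$ with columns in the range of $K$.*

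*(iii) If $V\in\mathbb R^{m,k}$ and $N(F,V)$ is nonsingular, then $(F,VV^T)$ is regularizing of order $r_e+k$.*

*Proof.* See Section 5.1. ∎

Condition (5) is a rank test, and no order is attainable without it. We therefore assume it in the constructions below.

Let $\Theta=\frac12(M-M^T)$. Let $g_1,\dots,g_m$ be the columns of $G$, and let $g_{m+1},\dots,g_{m+\rho}$ be the columns of $M+M^T$. Put $\mathcal V=\{1,\dots,m+\rho\}$, and write $G_U=[g_i]_{i\in U}$ for $U\subseteq\mathcal V$.

The additional indices represent the dissipation of the plant. We treat them as dampers that are available for free. Thus we set $c_{ii}=0$ for $i>m$, and $c_{ij}=\infty$ if $i\neq j$ and $\max\{i,j\}>m$.

A *layout* is a triple $(X,Y,Z)$ consisting of sets $X\subseteq\mathcal P$ and $Y\subseteq\mathcal V$ and a matching $Z$ on $\mathcal P$, with two properties:

- The sets $X$, $Y$ and $\bigcup Z$ are pairwise disjoint.
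- Their union $U$, called the *support*, satisfies $\operatorname{Pf}\Theta\langle G_U\rangle\ne0$.

The *price* of the layout is
$$
\sum_{i\in X}d_{ii}+\sum_{i\in Y}c_{ii}+\sum_{\{i,j\}\in Z}(c_{ij}+c_{ji}).
$$
Physically, $X$ carries added storage elements, $Y$ dampers and $Z$ gyrators. The Pfaffian condition depends only on the support, and not on how it is divided among the three types.

The next result turns the search over all passive gains into a search over layouts.

**Theorem 3.** *Let (1) be port-Hamiltonian and satisfy (5).*

*(i) For every layout $(X,Y,Z)$ there is $\tau\in\{1,\dots,|Z|+1\}$ such that, for every set $D$ with $Y\cap\mathcal P\subseteq D\subseteq\mathcal P$, the feedback*
$$
K=I_X,\qquad F=-I_D+\tau\sum_{\{i,j\}\in Z,\ i<j}(e_ie_j^T-e_je_i^T) \tag{6}
$$
*is passive and regularizing of order $r_e+|X|$.*

*(ii) For every passive regularizing feedback there is a feedback (6) of the same order, with $D=Y\cap\mathcal P$, that is nonzero only in entries where the given one is nonzero.*

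*Consequently, $\varphi(r_e+k)$ is the least price of a layout with $|X|=k$.*

*Proof.* (i) Let $F_\tau$ be the skew-symmetric term in (6), and consider
$$
\Psi_\tau=(\Theta-GF_\tau G^T)\langle G_X,G_Y\rangle .
$$
By (3), $\operatorname{Pf}\Psi_\tau$ is a polynomial in $\tau$ of degree $|Z|$, with leading coefficient $\pm\operatorname{Pf}\Theta\langle G_U\rangle$. So $\Psi_\tau$ is nonsingular for one of the stated values of $\tau$.

Let $V=[e_i]_{i\in X}$, and let $(x,\lambda)$ be a null vector of $N(F,V)$. Multiplication by its transpose gives
$$
x^TMx+\sum_{i\in D}(g_i^Tx)^2=0 .
$$
Hence $(M+M^T)x=0$, and $g_i^Tx=0$ for all $i\in D\cup Y$. Then $(x,\lambda,0)$ is a null vector of $\Psi_\tau$, so it is zero. Lemma 2(iii) gives the assertion.

(ii) Let $(F,K)$ be passive and regularizing of order $r_e+k$, and take $V$ from Lemma 2(ii). Put $\mathcal I=\{i:F_{ii}\ne0\}$, and obtain $F_0$ from $F$ by setting the entries in $\mathcal I\times\mathcal I$ to zero. The semidefinite matrix $F+F^T$ vanishes outside this block, so $F_0$ is skew-symmetric. Let
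$$
\Omega=\Theta-GF_0G^T,\qquad \mathcal I'=\mathcal I\cup(\mathcal V\setminus\mathcal P).
$$

Suppose that $(x,\lambda)\in\ker\Omega\langle GV\rangle$ and $g_i^Tx=0$ for all $i\in\mathcal I'$. Then $Mx=\Theta x$ and $FG^Tx=F_0G^Tx$. Thus $(x,\lambda)\in\ker N(F,V)=\{0\}$. Apply Lemma 1(iii) to $\Omega\langle GV\rangle$ and the columns $(g_i,0)$, $i\in\mathcal I'$. This gives $Y\subseteq\mathcal I'$ with
$$
\operatorname{Pf}\Omega\langle GV,G_Y\rangle\ne0 .
$$

Since $K\ge0$, every column of $GV$ is a linear combination of the $g_i$ with $K_{ii}\neq0$. By multilinearity, there is a set $X$ of $k$ such indices with $\operatorname{Pf}\Omega\langle G_X,G_Y\rangle\ne0$. By (3), there is then a matching $Z$ on $\mathcal P$ with
$$
F_{ij}=-F_{ji}\ne0\ \text{ for }\{i,j\}\in Z,\qquad \operatorname{Pf}\Theta\langle G_X,G_Y,G_Z\rangle\ne0.
$$
The Pfaffian is alternating, so no index is repeated. Hence $(X,Y,Z)$ is the required layout.

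Finally, the cost of (6) with $D=Y\cap\mathcal P$ equals the price of the layout. ∎

In particular, off-diagonal entries of a passive derivative gain are never needed.

For $X\subseteq\mathcal P$, let $f(X)$ be the least price of a layout with first component $X$. Then
$$
\varphi(r_e+k)=\min_{|X|=k}f(X).
$$
We call $X$ *optimal* if $f(X)=\varphi(r_e+|X|)<\infty$. We introduce an auxiliary index $0$ and write $X*\{i,j\}=(X\triangle\{i,j\})\setminus\{0\}$.

**Lemma 4.** *The following statements hold for arbitrary costs.*

*(i) Let $f(X)$ and $f(X')$ be finite. Put $\mathcal D=X\triangle X'$ if $|X|-|X'|$ is even, and $\mathcal D=(X\triangle X')\cup\{0\}$ otherwise. For every $i\in\mathcal D$ there is $j\in\mathcal D\setminus\{i\}$ with*
$$
f(X*\{i,j\})+f(X'*\{i,j\})\le f(X)+f(X').
$$

*(ii) Let $a,b$ be attainable orders with $b\ge a+3$. Then*
$$
\varphi(a+h)+\varphi(b-h)\le\varphi(a)+\varphi(b)
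$$
*for some $h\in\{1,2\}$. If $b-a$ is even, this holds with $h=2$.*

*(iii) Let $X$ be optimal. If $r_e+|X|+2$ is attainable, then some optimal set arises from $X$ by adding two ports. If $r_e+|X|-2$ is attainable, then some optimal set arises from $X$ by removing two ports.*

*Proof.* See Section 5.2. ∎

We can now solve Problem a).

**Theorem 5.** *Let (1) be port-Hamiltonian, and let the costs be arbitrary. If the set $\mathcal O$ of attainable orders is nonempty, then it is a finite arithmetic progression with difference $1$ or $2$, and*
$$
r\mapsto\varphi(r+2)-\varphi(r)\quad\text{is nondecreasing on }\{r:\ r,\,r+2\in\mathcal O\}. \tag{7}
$$
*Conversely, let $\psi$ be an integer function with property (7) on such a progression of nonnegative integers. Then there are a port-Hamiltonian system and costs for which this progression is $\mathcal O$ and $\varphi-\psi$ is constant on it.*

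*Proof.* By Lemma 4(ii), consecutive elements of $\mathcal O$ differ by $1$ or $2$. If $a,a+3\in\mathcal O$, then both values of $h$ give
$$
\varphi(a+1)+\varphi(a+2)\le\varphi(a)+\varphi(a+3). \tag{8}
$$
In particular $a+1,a+2\in\mathcal O$. So a step of length one cannot be adjacent to a step of length two, and all steps are equal. If they have length one, then (8) gives (7). If they have length two, then (7) follows from Lemma 4(ii) with $b=a+4$.

For the converse, let the progression run from $r_0$ to $r_1$ with difference $\sigma$. If $r_0=r_1$, take any $E\ge0$ of rank $r_0$, $A=-I$ and $B=C^T=0$. Otherwise put $m=r_1-r_0$ and
$$
E=\begin{bmatrix}I_{r_0}&0\\0&0\end{bmatrix},\qquad A=0,\qquad B=C^T=\begin{bmatrix}0\\I_m\end{bmatrix}.
$$
We may take $G=I$ and $M=0$, so the only support of a layout is $\mathcal P$.

For $q\ge2$ with $r_1-q$ in the progression, let
$$
\eta_q=\psi(r_1-q)-\psi(r_1-q+2).
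$$
By (7), these numbers are nondecreasing in $q$. With a large integer $\Lambda$, set $d_{ii}=\Lambda$ for all $i$, and set $c_{q-1,q}=2\Lambda+\eta_q$ and $c_{q,q-1}=0$ for these $q$. If $\sigma=1$, also set $c_{11}=\Lambda+\eta_1$, where $\eta_1=\psi(r_1-1)-\psi(r_1)$. All other costs are infinite.

A layout of finite price with $|X|=m-q$ covers the other $q$ ports by disjoint pairs $\{j-1,j\}$, together with a damper at port $1$ if $q$ is odd. Odd $q$ is therefore possible only if $\sigma=1$. The $l$-th pair from the left has $j\ge2l$ if $q$ is even, and $j\ge2l+1$ if $q$ is odd. Since $\eta_j$ is nondecreasing for $j\ge2$, the leftmost choice is cheapest. Hence
$$
\varphi(r_1-q)=m\Lambda+\eta_q+\eta_{q-2}+\cdots=m\Lambda+\psi(r_1-q)-\psi(r_1).\qquad∎
$$

**Remark 1.** For general plants the gaps can be arbitrarily long. Take $E=0$ and $B=C=I$, let $A$ be the permutation matrix of an $n$-cycle, and allow only $F=0$ and diagonal $K\ge0$. Every nonempty proper principal submatrix of $A$ is singular, so only the orders $0$ and $n$ occur.

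To solve Problem b), we need to evaluate $f$.

**Lemma 6.** *Under (C1) or (C2), the value $f(X)$ and, if it is finite, a layout attaining it can be computed in deterministic polynomial time.*

*Proof.* See Section 5.3. ∎

**Algorithm 1.**

1. Test (5). If it fails, no order is attainable. Otherwise compute $G$ and $M$.
2. Temporarily replace $c_{ii}$ by $\min\{c_{ii},d_{ii}\}$ for $i\in\mathcal P$, and find a cheapest layout $(\emptyset,Y,Z)$. If there is none of finite price, no order is attainable. Otherwise restore the costs and put $X_0=\{i\in Y\cap\mathcal P:d_{ii}<c_{ii}\}$.
3. Among the sets $X_0\triangle\{j\}$, $j\in\mathcal P$, choose a set $X_1$ that minimizes $f$. Discard it if $f(X_1)=\infty$.
4. Starting from each of $X_0$ and $X_1$, repeatedly add the two ports that give the smallest value of $f$, as long as a finite value is possible. Starting again from each of them, repeatedly remove two ports by the same rule.
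5. For $X_0$, $X_1$ and each set found in Step 4, return the feedback (6) of a cheapest layout, with $D=Y\cap\mathcal P$.

**Theorem 7.** *Let (1) be port-Hamiltonian with rational coefficients, and let the costs satisfy (C1) or (C2). Then Algorithm 1 finds all attainable orders and, for each of them, a passive regularizing feedback of least cost. It runs in deterministic polynomial time and does not use $J$, $R$ or $Q$.*

*Proof.* Moving a port between $X$ and $Y$ does not change the support of a layout. Hence the set $X_0$ from Step 2 minimizes $f$ over all subsets of $\mathcal P$. The temporary costs still satisfy (C1) or (C2), so Lemma 6 applies in this step.

Let $f(X')<\infty$, with $|X'|-|X_0|$ odd. Lemma 4(i) with $i=0$ gives a port $j$ such that
$$
f(X_0)+f(X')\ge f(X_0\triangle\{j\})+f(X'\triangle\{j\})\ge f(X_0\triangle\{j\})+f(X_0).
$$
Thus $X_1$ minimizes $f$ among all sets whose cardinality has the other parity. It is discarded only if $f$ is infinite on all these sets.

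Step 4 therefore starts from an optimal set in each parity class that contains an attainable order. By Theorem 5, the attainable orders in such a class form a progression with difference two. By Lemma 4(iii), Step 4 reaches all of them and produces only optimal sets. Theorem 3 shows that the returned feedbacks have least cost.

The algorithm makes $O(m^3)$ evaluations of $f$. All remaining work, including the choice of $\tau$, is rational linear algebra of polynomial size. ∎

**Remark 2.** One may also charge a sensor and actuator cost $h_i\ge0$ once for each port whose row or column is used in $F$ or $K$. By Theorem 3 it suffices to consider layouts, and a layout uses each port at most once. So it is enough to add $h_i$ to $d_{ii}$ and to all $c_{ij}$, $j\in\mathcal P$. This preserves (C1). Under (C1), the joint choice of sensors, actuators and links is thus also solved in polynomial time.

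If all entries are allowed and have unit cost, there is a closed formula. Put
$$
\delta=n-\operatorname{rank}[E\ \ A\mathcal S],\qquad
\mathcal K=\begin{cases}\{\delta,\delta+2,\dots,\rho\}&\text{if }W+W^T=2W^TW,\\ \{\delta,\delta+1,\dots,\rho\}&\text{otherwise.}\end{cases}
$$

**Theorem 8.** *Let (1) be port-Hamiltonian and satisfy (5), and let all costs equal one.*

*(i) The orders of passive regularizing feedbacks with $F=0$ are exactly the numbers $r_e+k$ with $k\in\mathcal K$.*

*(ii) The attainable orders are $r_e,\dots,r_e+\rho$. For $0\le k\le\rho$,*
$$
\varphi(r_e+k)=\min\{\ell\in\mathcal K:\ell\ge k\},
$$
*and this value is attained by diagonal gains.*

*(iii) Every regularizing feedback of order $r_e+k$, passive or not, has at least $\max\{k,\delta\}$ nonzero entries. Hence, for $0\le k\le\rho$, passivity costs at most one additional entry.*

*Proof.* (i) The matrix $G$ has full row rank. By Lemma 2, the order $r_e+k$ therefore occurs with $F=0$ if and only if the bilinear form of $M$ is nondegenerate on some subspace of dimension $\rho-k$.

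Dimension zero is always possible. Since $M+M^T\ge0$ implies $\ker M=\ker M^T$, the form is nondegenerate on the range of $M$. So the largest possible dimension is $\rho-\delta$. If $M$ is skew-symmetric, odd dimensions are impossible. Otherwise dimension one is possible. Theorem 5, applied with all $c_{ij}=\infty$, now gives (i).

(ii) The ports in the support $U$ of a layout may be distributed arbitrarily between $X$ and $Y$. By (i) and Theorem 3, the numbers $|U\cap\mathcal P|$ are therefore exactly the elements of $\mathcal K$. With unit costs, the price of a layout is $|U\cap\mathcal P|$. A support admits $|X|=k$ exactly when $0\le k\le|U\cap\mathcal P|$, and then one can take $Z=\emptyset$.

(iii) Clearly $\operatorname{rank}K\ge k$. The space $\operatorname{range}E+A\ker E$ has dimension $n-\delta$, and for the closed loop it must have dimension $n$. Each feedback entry changes $E$ or $A$ by a matrix $ab^T$. It suffices to show that such a change enlarges this space by at most one direction.

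If $A$ is changed, the only possible new direction is $a$. The same holds if $E'=E+ab^T$ and $\ker E'\subseteq\ker E$. In the remaining case, take $x\in\ker E'\setminus\ker E$. Then $b^Tx\ne0$ and $a\in\operatorname{range}E$, and $\ker E'\subseteq\ker E+\mathbb Rx$. So the only possible new direction is $Ax$. ∎

The additional entry can be necessary. For $E=0$, $A=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $B=C=I_2$, we have $\varphi(1)=2$. The nonpassive feedback $F=0$, $K=e_1e_2^T$ is regularizing of order one.

We turn to Problem c). The use of set cover in the next proof follows the treatment of minimal controllability in [O14].

**Theorem 9.** *For port-Hamiltonian systems with rational coefficients and costs satisfying (C3), one can decide in polynomial time whether $\varphi_s(r)<\infty$. If so, one can compute in polynomial time a passive, asymptotically stabilizing, regularizing feedback of order $r$ with cost at most*
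$$
(3+\ln n)\,\varphi_s(r).
$$
*For every fixed $\varepsilon\in(0,1)$, approximation within the factor $(1-\varepsilon)\ln n$ is NP-hard.*

*Proof.* Condition (C3) gives $c_{ij}+c_{ji}\ge c_{ii}+c_{jj}$. So (C1) holds, and a gyrator can be replaced by two dampers without raising the price.

Suppose first that $\varphi_s(r)<\infty$. Then $Q$ is nonsingular, because $\ker Q\subseteq\ker A_F$ for every $F$. By Theorem 7 we can compute a layout $(X,Y,\emptyset)$ of price $\varphi(r)$ with $|X|=r-r_e$. For $S\subseteq\mathcal P$, put
$$
K=I_X,\qquad F=-I_D,\qquad D=X\cup(Y\cap\mathcal P)\cup S .
$$
By Theorem 3(i), this feedback is regularizing of order $r$. By (C3), its cost is at most $2\varphi(r)+\sum_{j\in S}c_{jj}$.

The consistent initial values of the homogeneous closed loop form a complement of $\ker E_K$. On this complement the energy $x^TQ^TE_Kx$ is positive definite, and it does not increase along solutions. Thus all finite eigenvalues lie in the closed left half-plane, and those on the imaginary axis are semisimple. Let $\nu(S)$ be the number of imaginary eigenvalues, counted with multiplicity. It is the degree of $\gcd(\chi(s),\chi(-s))$, where $\chi(s)=\det(sE_K-A_F)$. So it can be computed in polynomial time.

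Taking the real part of $x^*Q^T(\mathrm i\omega E_K-A_F)x$ shows that, for real $\omega$,
$$
\ker(\mathrm i\omega E_K-A_F)=\{x:\ (\mathrm i\omega E-A)x=0,\ (Cx)_j=0\text{ for }j\in D\}. \tag{9}
$$
Let $\mathcal U_\omega$ be this space for $S=\emptyset$. Then $\nu(\emptyset)-\nu(S)$ is the sum over $\omega$ of the rank of the family of functionals $x\mapsto(Cx)_j$, $j\in S$, on $\mathcal U_\omega$. It is therefore an integer, nondecreasing, submodular function of $S$, bounded by $n$.

Let $S^*$ index the columns that are nonzero in one of the gains of a feedback attaining $\varphi_s(r)$. By (C3), $\sum_{j\in S^*}c_{jj}\le\varphi_s(r)$. A nonzero vector in (9) with $S=S^*$ would be an eigenvector of that optimal closed loop for the eigenvalue $\mathrm i\omega$. Hence $\nu(S^*)=0$.

Now repeatedly add to $S$ a port with the least finite cost $c_{jj}$ per unit decrease of $\nu$. By Wolsey's theorem [Wo82], this greedy rule solves the covering problem for an integer, nondecreasing, submodular function with values in $[0,n]$ within the factor $1+\ln n$. It therefore ends with $\nu(S)=0$ and
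$$
\sum_{j\in S}c_{jj}\le(1+\ln n)\,\varphi_s(r).
$$
Since $\varphi(r)\le\varphi_s(r)$, the stated bound follows. To decide whether $\varphi_s(r)$ is finite, run this procedure and apply the Routh–Hurwitz test to its result. It produces a stabilizing feedback of finite cost exactly when one exists.

For the lower bound, take a set cover instance $S_1,\dots,S_m\subseteq\{1,\dots,p\}$. Put $n=r=2p$ and $E=I$, and let $A$ be block diagonal with blocks $\begin{bmatrix}0&l\\-l&0\end{bmatrix}$, $l=1,\dots,p$. Let column $j$ of $B=C^T$ be $\sum_{l\in S_j}e_{2l}$. Set $c_{jj}=1$ and make all other costs infinite, so that (C3) holds.

By the argument for (9), a diagonal $F\le0$ is stabilizing exactly when the sets $S_j$ with $F_{jj}\ne0$ form a cover. Approximating set cover within $(1-\varepsilon)\ln p$ is NP-hard for every fixed $\varepsilon\in(0,1)$ [DS14]. Since $\ln n=\ln p+\ln2$, the assertion follows. ∎

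The last result shows that both structural hypotheses of Theorem 7 are needed, unless P = NP.

**Theorem 10.** *Let $d_{ii}=1$ and let all other costs be infinite, so that (C1) holds. Deciding whether there is a regularizing feedback of a given order with cost at most a given number is NP-hard in each of the following cases.*

*(i) The feedback must be passive, but the plant is an arbitrary descriptor system.*

*(ii) The plant and the closed loop must be port-Hamiltonian, but the feedback need not be passive.*

*Proof.* In both cases we take $A=-I$ and order zero. A feedback of finite cost then has $F=0$ and $K=\operatorname{diag}(\kappa)$, and it is regularizing of order zero exactly when $E_K=0$.

(i) Let $B$ be the incidence matrix of a family of three-element subsets of $\{1,\dots,3q\}$. Put $C=\mathbf 1e_1^T$ and $E=-\mathbf 1e_1^T$, where $\mathbf 1$ denotes vectors of ones. Then $E_K=(B\kappa-\mathbf 1)e_1^T$. There is a solution $\kappa\ge0$ with at most $q$ nonzero entries if and only if the family contains an exact cover. This problem is NP-complete [GJ79].

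(ii) Deciding whether the edges of a graph with $3q$ edges can be partitioned into triangles is NP-complete [H81]. Let $E$ be the adjacency matrix plus half the diagonal matrix of vertex degrees. Let the columns $b_j$ of $B=C^T$ be the vertex incidence vectors of the triangles.

If a partition exists, then $E$ is the sum of the corresponding $q$ matrices $b_jb_j^T$. We may therefore reject all graphs for which $E$ is not positive semidefinite, and the remaining plants are port-Hamiltonian. Gains $-1$ on the triangles of a partition give $E_K=0$ and a port-Hamiltonian closed loop. Conversely, if $E_K=0$ with at most $q$ nonzero gains, then the corresponding triangles cover all $3q$ edges. So they form a partition. ∎

## 4 Concluding Remarks

For port-Hamiltonian descriptor systems, the cost of passive regularization satisfies an exchange law in the set of differentiated outputs. For arbitrary costs, this law determines the possible sets of attainable orders and the possible dependence of cost on order. Under (C1) or (C2) it gives optimal feedbacks in polynomial time. Under (C3) it also gives an approximation for stabilization whose factor is asymptotically optimal unless P = NP.

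Conditions (C1) and (C2) enter Algorithm 1 only through Lemma 6. For other costs the algorithm remains correct, but we do not prove a bound on the time needed to evaluate $f$. The complexity statements refer to exact arithmetic, and the conditioning of the optimal closed loops is not addressed.

## 5 Appendix

### 5.1 Proof of Lemma 2

If $Q\mathcal S$ does not have full column rank, then $E$, $A$ and $C$ have a common nonzero null vector. In this case (5) fails and every closed-loop pencil is singular.

Assume now that $Q\mathcal S$ has full column rank. Since $E^TQ\mathcal S=Q^TE\mathcal S=0$, we may take $\mathcal T=Q\mathcal S$. The matrix $W$ does not depend on this choice. Put
$$
M_0=-\mathcal S^TQ^TA\mathcal S,\qquad G_0=\mathcal S^TQ^TB=(C\mathcal S)^T .
$$
Then $M_0+M_0^T\ge0$, and (5) is equivalent to $\ker M_0\cap\ker G_0^T=\{0\}$. Define $N_0(F,V)$ like $N(F,V)$, with $M_0,G_0$ in place of $M,G$.

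Let $K=K^T\ge0$. If $E_Kx=0$, then $x^TQ^TEx+(Cx)^TKCx=0$. Hence $KCx=0$ and $Ex=0$. This shows that
$$
\ker E_K=\mathcal S\,(\operatorname{range}G_0K)^\perp,\qquad \operatorname{rank}E_K=r_e+\operatorname{rank}(G_0K).
$$
Since $Q^TE_K$ is symmetric, $Q$ maps $\ker E_K$ into $\ker E_K^T$. This map is injective and thus bijective. Consequently $(F,K)$ is regularizing if and only if the bilinear form of $M_0-G_0FG_0^T$ is nondegenerate on $(\operatorname{range}G_0K)^\perp$.

On the other hand, $N_0(F,V)$ is nonsingular if and only if $G_0V$ has full column rank and the same form is nondegenerate on $(\operatorname{range}G_0V)^\perp$. This proves (iii) for $N_0$. It also proves (ii) for $N_0$: choose the columns of $V$ in the range of $K$ so that $G_0V$ is a basis of the range of $G_0K$.

If (5) fails, a nonzero $x\in\ker M_0\cap\ker G_0^T$ gives a null vector $(x,0)$ of every $N_0(F,V)$. So no passive feedback is regularizing.

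Suppose that (5) holds. If $(M_0+G_0G_0^T)x=0$, multiplication by $x^T$ gives $G_0^Tx=0$, and then $M_0x=0$ and $x=0$. So $L=(M_0+G_0G_0^T)^{-1}G_0$ is defined, and
$$
W=G_0^TL,\qquad W^T-W^TW=L^TM_0L .
$$
Hence $W+W^T\ge2W^TW\ge0$, which implies $\ker W=\ker W^T$. Thus $W=G^TW_1G$ with a unique nonsingular $W_1$. By the definition of $M$,
$$
W=G^T(M+GG^T)^{-1}G,\qquad W^T-W^TW=(W_1G)^TM(W_1G).
$$
Since $W_1G$ has full row rank, the assertions on $M+M^T$ in (i) follow.

Finally, the substitution $w=(I+F)G^Tx-V\lambda$ maps the null vectors $(x,\lambda)$ of $N(F,V)$ bijectively onto the solutions $(w,\lambda)$ of
$$
w=(I+F)Ww-V\lambda,\qquad V^TWw=0 .
$$
Its inverse is given by $x=(M+GG^T)^{-1}Gw$. The same argument applies to $N_0(F,V)$ and leads to the same equations. So $N(F,V)$ and $N_0(F,V)$ have equal nullity. This proves (ii) and (iii). For $F=0$ and $k=0$ it gives
$$
\dim\ker M=\dim\ker M_0=n-\operatorname{rank}[E\ \ A\mathcal S].\qquad∎
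$$

### 5.2 Proof of Lemma 4

(i) For distinct $i,j\in\mathcal V$, let
$$
w_{ij}=\min\{c_{ij}+c_{ji},\ c_{ii}+c_{jj}\}. \tag{10}
$$
This is the price of covering $i$ and $j$ by a gyrator or by two dampers, whichever is cheaper.

Take independent indeterminates $t$ and $\xi_{ij}$, $0\le i<j\le m+\rho$, and put $t^\infty=0$. Let $\Xi$ be the skew-symmetric matrix on $\mathcal V$ with $\Xi_{ij}=\xi_{ij}t^{w_{ij}}$ for $i<j$. Define
$$
g_0=\sum_{j\in\mathcal V}\xi_{0j}t^{c_{jj}}g_j,\qquad
\Phi=(\Theta+G_{\mathcal V}\Xi G_{\mathcal V}^T)\big\langle g_0,\ t^{d_{11}}g_1,\ \dots,\ t^{d_{mm}}g_m\big\rangle .
$$
Label the bordering rows and columns by $0,\dots,m$. For $X\subseteq\mathcal P$, let $\hat X$ be whichever of $X$ and $X\cup\{0\}$ has cardinality congruent to $\rho$ modulo two. Let $\pi(X)$ be the Pfaffian of the principal submatrix of $\Phi$ formed by the leading $\rho$ indices and the border indices $\hat X$.

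We claim that
$$
f(X)\ \text{is the lowest exponent of }t\text{ in }\pi(X), \tag{11}
$$
where the lowest exponent of the zero polynomial is $\infty$.

Expand $\pi(X)$ by (3) and by linearity in $g_0$. There is one term for each matching on $\mathcal V$, together with a choice of a single index $j$ if $0\in\hat X$. Different terms carry different monomials in the $\xi$, so they cannot cancel. A term is nonzero exactly when its exponent is finite, no index is repeated, and its indices together with $X$ form a set $U$ with $\operatorname{Pf}\Theta\langle G_U\rangle\ne0$.

Given a nonzero term, put the single index into $Y$, and realize each pair in the cheaper of the two ways in (10). This gives a layout whose price is the exponent of the term. Conversely, the support of a layout $(X,Y,Z)$ has cardinality congruent to $\rho$ modulo two. So $|Y|$ is odd exactly when $0\in\hat X$. If the price is finite, pair the elements of $Y$ arbitrarily, leaving one single if necessary. Together with $Z$, this gives a nonzero term whose exponent is at most the price. This proves (11).

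We have $\hat X\triangle\hat X'=\mathcal D$, so (4) gives
$$
\pi(X)\pi(X')=\sum_{j\in\mathcal D\setminus\{i\}}\pm\,\pi(X*\{i,j\})\,\pi(X'*\{i,j\}).
$$
Lowest exponents add under multiplication, and some term on the right has lowest exponent at most that of the left side. This proves (i).

(ii) and (iii). Fix an optimal set $X$. Among the optimal sets of a given different cardinality, choose $X'$ with $|X\triangle X'|$ minimal. Apply (i) to an index $i$ that lies in the larger of the two sets but not in the smaller one.

The resulting $j$ cannot lie in the smaller set. Otherwise the exchange would preserve both cardinalities, and both new sets would be optimal. Then $X'*\{i,j\}$ would be closer to $X$ than $X'$ is, a contradiction.

So the exchange moves elements from the larger set to the smaller one without increasing the sum of the two values of $f$. It moves two elements if $j\neq0$, and one element if $j=0$. The case $j=0$ requires cardinalities of different parity. This proves (ii).

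If the cardinalities differ by two, the exchange interchanges them. Both new sets must then be optimal, and $X*\{i,j\}$ is the set required in (iii). ∎

### 5.3 Proof of Lemma 6

We may assume that $\sum_{i\in X}d_{ii}<\infty$.

*Condition (C1).* Let $P=\mathcal S_\infty(\Theta\langle G_X\rangle)$ have $q$ columns, and put
$$
a_i=P^T\begin{bmatrix}g_i\\0\end{bmatrix}\in\mathbb Q^q,\qquad i\in\mathcal V.
$$
Note that $a_i=0$ for $i\in X$.

By Lemma 1(i), for every layout $(X,Y,Z)$ the vectors $a_i$, $i\in Y\cup\bigcup Z$, span $\mathbb Q^q$. Select a basis from them and delete the other indices. If a pair of $Z$ loses exactly one index, move its other index to $Y$. By (C1), the price does not increase.

Conversely, by Lemma 1(ii), any disjoint $Y$ and $Z$ whose vectors form a basis complete $X$ to a layout. Hence $f(X)-\sum_{i\in X}d_{ii}$ is the least weight of a basis made of pairs $\{a_i,a_j\}$ of weight $w_{ij}$ and, if $q$ is odd, one single vector $a_j$ of weight $c_{jj}$.

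For odd $q$, add one coordinate with unit vector $a_0$, and replace the single vector by a pair $\{a_0,a_j\}$ of weight $c_{jj}$. Omit the pairs of infinite weight, and give each remaining pair its own copies of its two vectors. We must now find a basis of least weight that is a union of given disjoint pairs of rational vectors, or show that none exists. This is the weighted linear matroid parity problem. Iwata and Kobayashi solve it over $\mathbb Q$ in deterministic polynomial time [IK22, Section 11].

*Condition (C2).* Now $\pi(X)$ does not depend on $t$. By (11), $f(X)=0$ if $\pi(X)\ne0$, and $f(X)=\infty$ otherwise.

The matrix that defines $\pi(X)$ has the form $\Phi_0+H\Xi'H^T$. Here $\Phi_0$ is rational and skew-symmetric. The columns of $H$ are the vectors $(g_i,0)$ and, if $0\in\hat X$, the negative unit vector of the border index $0$. The matrix $\Xi'$ is skew-symmetric, and its entries above the diagonal are zeros or distinct indeterminates. By a Schur complement, $\pi(X)\ne0$ if and only if
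$$
\begin{bmatrix}\Phi_0&H&0\\-H^T&0&I\\0&-I&\Xi'\end{bmatrix}
$$
is nonsingular.

This is the sum of a constant skew-symmetric matrix and a Tutte matrix. The rank of such a sum can be computed deterministically with polynomially many field operations [GIM03, GI05]. After clearing denominators, the coefficients of its Pfaffian are integers of polynomial bit length. It therefore suffices to run the test modulo polynomially many small odd primes, which takes polynomial time.

The same test applies after some indeterminates have been set to zero. If $\pi(X)\neq0$, go through the indeterminates and set each one to zero whenever the Pfaffian stays nonzero. Since $\pi(X)$ has degree at most one in each indeterminate, a single monomial remains. It yields a layout of price zero as in the proof of (11). ∎
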